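\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand\EE{\mathbb{E}}
\newcommand\RR{\mathbb{R}}
\newcommand\MM{\mathcal{M}}
\newcommand\cC{\mathcal{C}}
\newcommand\bP{\mathbf{P}}
\newcommand\dd{\mathbf{d}}
\newcommand\ve{\varepsilon}
\newcommand\bmu{{\bar\mu}}
\newcommand\oR{{\overline R}}
\DeclareMathOperator\CAT{CAT}

\begin{document}

\title[A short proof of the CLT for random tangent fields]
{A short proof of the central limit theorem for random tangent fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The central limit theorem of Mattingly, Miller, and Tran for random
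tangent fields on stratified $\CAT(\kappa)$ spaces is given a short
proof from second moments.  A weighted modulus of continuity is
bounded by half of itself plus a maximum over one finite net.
Subtracting yields both tightness and H\"older continuity of the
limit.  The size of the net is controlled by prolonging geodesics.
\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

\noindent
In Euclidean space, the central limit theorem (CLT) can be read one
direction at a time.  The rescaled error $Z_n$ of the sample mean is
recorded by the function $V\mapsto\langle Z_n,V\rangle$ on the unit
sphere, and these random functions converge to a Gaussian one.
Mattingly, Miller, and Tran \cite{MMT} showed that this reading
survives at the Fr\'echet mean of a measure on a stratified
$\CAT(\kappa)$ space.  Tangent vectors there cannot be added, but
their pairings with a direction can.  The centered, rescaled sums form
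random fields $G_n$ on the space $S$ of directions, and these converge
to a Gaussian field~$G$.  This note proves that result
(Theorem~\ref{t:clt}), with no added hypotheses, by a shorter route.

The idea is visible in the linear case.  If every unit vector lies
within distance $\frac12$ of a finite set $D$ of unit vectors, then
$$
  \|Z\|\le\tfrac12\|Z\|+\max_{V\in D}\langle Z,V\rangle .
$$
Since $\|Z\|$ is finite, the first term on the right can be absorbed
into the left, so one net controls the whole sphere.  At a singular
point $G_n$ is not linear, but the same subtraction works for its
modulus of continuity $w(G_n,r)$.  For $0<\alpha<1$, the number
$$
  A=\sup_{0<r\le1}r^{-\alpha}\,\EE\,w(G_n,r)
$$
is finite because $G_n$ is a finite sum of Lipschitz functions.
Moving two nearby directions to a net gives $A\le\frac12A+C$ with $C$
independent of~$n$ (Proposition~\ref{p:modulus}).  Tightness follows,
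and the limit inherits H\"older continuity without any separate study
of Gaussian fields.

For comparison, the proof in \cite{MMT} runs a chaining argument
twice, once for continuity of $G$ and once for tightness.  The second
run uses moments of order greater than the covering exponent of~$S$,
whereas the hypotheses guarantee only second moments.  The quickest
earlier route is to quote a functional CLT.  Lammers, Tran Van, and
Huckemann \cite[Theorem~6.1]{LTH} do so for geodesically complete
spaces: they assume polynomial covering numbers for $S$ and apply the
bracketing theorem \cite[Theorem~2.5.6]{VW}.  Given a covering bound,
the theorem of Jain and Marcus \cite{JM} also applies (see \cite{Nis}
for a recent extension), so the sufficiency of second moments is not
new.  On those routes the work lies inside the quoted theorem, whose
usual proof combines chaining with truncation or symmetrization.  Here
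the two short proofs in Section~\ref{b:bounds} do that work.

Each of these routes, including the present one, needs a bound on the
size of nets in~$S$.  A weak bound suffices here, and
Section~\ref{s:covering} derives it from the definition of
stratification (Theorem~\ref{t:covering}).  A reader who grants the
covering bound asserted in \cite{MMT}, or assumed in \cite{LTH}, can
skip its proof.  No result of \cite{MMT} is used.  Beyond basic metric
geometry, Theorem~\ref{t:clt} relies only on the CLT in $\RR^k$ and
the theorems of Arzel\`a--Ascoli and Prokhorov.

\subsection*{Acknowledgements}
Several ideas are borrowed.  Absorption is the familiar device for
computing a norm on a net \cite[Section~4.4]{Ver}; iterating the
inequality instead of absorbing would rebuild Dudley's chain
\cite{Dud}.  Lemma~\ref{l:max} is a crude relative of Nemirovski's
inequality \cite{DGVW}.  Its proof combines an exponential bound of
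Bercu and Touati \cite[Lemma~2.1]{BT} with the standard use of
Jensen's inequality for maxima.  Covering a small ball by prolonging
geodesics and contracting a large ball is how Lytchak and Nagano
\cite[Proposition~5.1]{LN} treat geodesically complete spaces.  The
addition here is an induction for geodesics that stop on a lower
stratum.

\section{Prerequisites}\label{s:prereqs}

\noindent
Let $(\MM,\dd)$ be a complete, locally compact, geodesic
$\CAT(\kappa)$ space with more than one point; see \cite{BH} for
background.  Its closed bounded subsets are compact by the Hopf--Rinow
theorem \cite[Proposition~I.3.7]{BH}.

\begin{defn}\label{d:directions}
The Alexandrov angle $\angle\in[0,\pi]$ is a pseudometric on the
nonconstant geodesics leaving $p\in\MM$.  The associated complete
metric space is the \emph{space of directions} $S_p\MM$.  A
\emph{tangent vector} $X=tU$ has a direction $U\in S_p\MM$ and a
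length $\|X\|=t\ge0$.  Its \emph{pairing} with $V\in S_p\MM$ is
$$
  \langle X,V\rangle=t\cos\angle(U,V).
$$
If exactly one shortest path joins $p$ to $x$, it is written $[p,x]$,
and $\log_px$ is the tangent vector with its length and direction.
\end{defn}

Distances between directions are always angles below.  The conical
metric $2\sin(\angle/2)$ used in \cite{MMT} lies between
$\frac2\pi\angle$ and $\angle$, so it has the same H\"older functions.

\begin{defn}\label{d:localized}
A Borel probability measure $\mu$ on $\MM$ is \emph{localized} if the
function $F(p)=\frac12\int\dd(p,x)^2\mu(dx)$ has a unique minimizer
$\bmu$, is convex near $\bmu$, and $\log_\bmu x$ is defined for
$\mu$-almost every~$x$.  The point $\bmu$ is the \emph{Fr\'echet
mean}.
\end{defn}

Note that $F(\bmu)<\infty$, since otherwise every point would
minimize~$F$.

\begin{defn}\label{d:stratified}
The space $\MM$ is \emph{stratified} if it has a locally finite
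partition into locally closed \emph{strata}, each assigned a
\emph{level} in $\{0,\dots,d\}$, such that for every stratum~$R$,
\begin{enumerate}
\item $R$ is a smooth Riemannian manifold, without boundary, whose
geodesic distance is the restriction of~$\dd$; and
\item every point of $\oR\setminus R$ lies in a stratum of lower level.
\end{enumerate}
\end{defn}

\begin{remark}
The spaces of \cite[Definition~1.9]{MMT} satisfy this definition with
one stratum $\MM^j$ at each level~$j$.  Allowing several strata per
level also covers the reading in which the distance condition applies
separately to the finitely many components of~$\MM^j$, such as the
pages of an open book.
\end{remark}

\section{Random tangent fields}\label{s:fields}

\noindent
Fix a localized measure $\mu$ and write $S=S_\bmu\MM$.  Let
$x_1,x_2,\dots$ be independent with law~$\mu$, and set
$X_i=\log_\bmu x_i$.

\begin{defn}\label{d:fields}
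The \emph{empirical tangent fields} of $\mu$ are the random functions
$$
  G_n=\frac1{\sqrt n}\sum_{i=1}^ng_i,
  \quad\text{where}\quad
  g_i(V)=\langle X_i,V\rangle-\EE\langle X_i,V\rangle
  \quad\text{for }V\in S.
$$
The \emph{Gaussian tangent field} of $\mu$ is the centered Gaussian
process $G$ on $S$ with covariance $\EE\,G(U)G(V)=\EE\,g_1(U)g_1(V)$.
\end{defn}

Set $L_i=\|X_i\|+\EE\|X_i\|$ and $\sigma^2=\EE L_1^2$, which is finite
because $\EE\|X_1\|^2=2F(\bmu)$.  The cosine is $1$-Lipschitz and
angles obey the triangle inequality, so
\begin{equation}\label{eq:lipschitz}
  |g_i(V)|\le L_i
  \quad\text{and}\quad
  |g_i(U)-g_i(V)|\le L_i\,\angle(U,V)
  \quad\text{for all }U,V\in S.
\end{equation}
Nothing further about $\mu$ is needed.

\section{Covering the space of directions}\label{s:covering}

\subsection{A covering theorem}

\begin{defn}\label{d:small}
For a metric space $K$, let $N(K,\ve)$ be the least number of subsets
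of diameter at most $\ve$ that cover~$K$.  Call $K$ \emph{small} if
for each $\beta>0$ there is a constant $C$ with
$$
  N(K,\ve)\le\exp(C\ve^{-\beta})\quad\text{for }0<\ve\le1.
$$
\end{defn}

Finite unions and Lipschitz images of small sets are small.

\begin{theorem}\label{t:covering}
At every point $p$ of a stratified $\CAT(\kappa)$ space $\MM$, the
space of directions $S_p\MM$ is compact and small.
\end{theorem}

\begin{remark}
The count in \cite[Lemma~3.5]{MMT} takes compactness as given and
covers the directions into each stratum as if they formed a round
sphere.  Some argument is needed, since the Riemannian metric of a
stratum need not extend smoothly to~$p$.  Local compactness alone does
not suffice: segments of lengths $1,\frac12,\frac13,\dots$ glued at
one end form a compact $\CAT(0)$ space with an infinite discrete space
of directions.
\end{remark}

\subsection{Prolonging and contracting: proof of Theorem~\ref{t:covering}}

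Rescaling $\dd$ preserves angles and strata, so assume in this
subsection that $\MM$ is $\CAT(1)$.  Then shortest paths of length
less than $\pi$ are determined by their endpoints, and local geodesics
of length less than $\pi$ are shortest paths
\cite[Proposition~II.1.4]{BH}.

For $\dd(p,y)\le1$ and $t\in[0,1]$, let $c_p(t,y)$ be the point of
$[p,y]$ at distance $t\,\dd(p,y)$ from~$p$.  If also $\dd(p,z)\le1$
and $t'\in[0,1]$, then
\begin{align}
  \dd\bigl(c_p(t,y),c_p(t',z)\bigr)&\le2t\,\dd(y,z)+|t-t'|,
  \label{eq:contract}\\
  \angle\bigl([p,y],[p,z]\bigr)&\le2\,\dd(y,z)/\rho
  \qquad\text{if }\dd(p,y)=\dd(p,z)=\rho>0.
  \label{eq:angle}
\end{align}
Both are elementary on the unit sphere and pass to $\MM$ by triangle
comparison \cite[Proposition~II.1.7]{BH}; see also
\cite[Section~3.1]{LN}.

\begin{lemma}\label{l:prolong}
Fix a stratum $R$ and points $p,x\in\oR$ with $0<\dd(p,x)\le s\le1$.
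Then $[p,x]$ extends to a shortest path $[p,y]$ of length at most $s$,
with $y\in\oR$, such that $\dd(p,y)=s$ or $y\notin R$.
\end{lemma}

\begin{proof}
Choose $y$ farthest from $p$ in the compact set
$$
  \{y\in\oR\mid\dd(p,x)+\dd(x,y)=\dd(p,y)\le s\},
$$
which contains~$x$.  The completion $\oR$ of the length space $R$ is a
locally compact length space, hence geodesic, so $[p,y]\subseteq\oR$
by uniqueness.  Suppose $y\in R$.  As $R$ is open in $\oR$, the path
$[p,y]$ ends in a Riemannian geodesic of~$R$, which continues in $R$ a
little past~$y$.  The longer path is a local geodesic of $\MM$, hence
a shortest path.  By the choice of~$y$, this forces $\dd(p,y)=s$.
\end{proof}

\begin{lemma}\label{l:compact}
Every compact set $K\subseteq\MM$ is small.
\end{lemma}

\begin{proof}
A compact set meets finitely many strata.  It therefore suffices to
treat compact $K\subseteq\oR$ for a single stratum $R$, by induction
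on the level of~$R$.  The sets
$$
  K'=\{y\in\oR\mid\dd(y,K)\le1\}
  \quad\text{and}\quad
  B=K'\setminus R
$$
are compact.  Since $B$ lies in finitely many strata of lower level,
it is small by induction; at level $0$ it is empty.

Let $\ve=2^{-k}$ for an integer $k\ge0$, and fix $p\in K$.  Every
$x\in K$ with $\dd(p,x)\le\ve$ has one of the forms
$$
  c_p(\ve,y)\ \text{ with }y\in K'
  \qquad\text{or}\qquad
  c_p(t,y)\ \text{ with }y\in B,\ t\in[0,1],
$$
where $\dd(p,y)\le1$.  Indeed, $p=c_p(\ve,p)$, and for $x\ne p$ this
is Lemma~\ref{l:prolong} with $s=\dd(p,x)/\ve$.  Cut $K'$, $B$, and
$[0,1]$ into pieces of diameter at most $\frac14$, $\frac\ve8$, and
$\frac\ve4$, respectively.  By \eqref{eq:contract}, this sorts the
points $x$ into sets of diameter at most~$\frac\ve2$.  Apply this with
one point $p$ from each member of an optimal cover of $K$ at
scale~$\ve$ to get
$$
  N\bigl(K,\tfrac\ve2\bigr)\le N(K,\ve)
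  \Bigl(N\bigl(K',\tfrac14\bigr)
        +\tfrac4\ve\,N\bigl(B,\tfrac\ve8\bigr)\Bigr).
$$
Given $\beta>0$, the last factor is at most $\exp(C\ve^{-\beta})$ for
some $C$, because $B$ is small.  Summing a geometric series gives
$N(K,2^{-k})\le N(K,1)\exp\bigl(C\,2^{k\beta}/(2^\beta-1)\bigr)$.
Since $N(K,\ve)$ is monotone in $\ve$, the set $K$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:covering}]
By local finiteness, choose $\rho\in(0,1]$ so that every stratum
meeting the closed $\rho$-ball about $p$ has $p$ in its closure.
Given $x\ne p$ in this ball, apply Lemma~\ref{l:prolong} to the
stratum of $x$, with $s=\rho$.  The extended path has length $\rho$ or
ends in a stratum of lower level.  In the latter case, repeat.  The
level can drop only finitely often, so $[p,x]$ extends to
length~$\rho$.

Now send each point $y$ of the compact set $\{y\mid\dd(p,y)=\rho\}$ to
the direction of $[p,y]$.  This map is Lipschitz by \eqref{eq:angle},
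so its image is compact, and small by Lemma~\ref{l:compact}.  The
image contains the direction of every geodesic leaving~$p$, so it is
all of $S_p\MM$.
\end{proof}

\section{CLT for random tangent fields}\label{s:clt}

\noindent
Write $\cC(S,\RR)$ for the continuous functions on $S$ with the
supremum norm.  When $\MM$ is stratified, $S$ is compact, so this
Banach space is separable and evaluations generate its Borel
$\sigma$-field.  Hence each $G_n$ is a random element of it, and laws
on it are determined by their finite-dimensional distributions.  The
next two statements are \cite[Theorem~2 and Corollary~4.2]{MMT}.  They
are proved in Section~\ref{s:proof}.

\begin{theorem}[Random tangent field CLT]\label{t:clt}
Let $\mu$ be a localized measure on a stratified $\CAT(\kappa)$ space.
Its Gaussian tangent field $G$ can be realized in $\cC(S,\RR)$, and
its empirical tangent fields $G_n$ converge to $G$ in distribution in
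$\cC(S,\RR)$.
\end{theorem}

\begin{cor}\label{c:holder}
This realization of $G$ is almost surely H\"older continuous of every
exponent less than~$1$.  Moreover, some probability space carries
copies of $G$ and of each $G_n$ such that $G_n\to G$ uniformly on $S$
almost surely.
\end{cor}

\section{Proof of the CLT}\label{s:proof}

\subsection{Finite maxima and absorption}\label{b:bounds}

\begin{lemma}\label{l:max}
Let $(L_i,Y_{i1},\dots,Y_{iJ})$ for $i=1,\dots,n$ be independent
random vectors with $\EE Y_{ij}=0$, $|Y_{ij}|\le L_i$, and
$\EE L_i^2=\sigma^2<\infty$.  Then the sums
$Z_j=n^{-1/2}\sum_iY_{ij}$ satisfy
$$
  \EE\max_{j\le J}Z_j\le\log J+\sigma^2.
$$
\end{lemma}

\begin{proof}
For real $t$, the inequality $e^u\ge1+u$ at $u=-t+t^2/2$ gives
$$
  e^{t-t^2/2}\le\frac1{1-t+t^2/2}=\frac{1+t+t^2/2}{1+t^4/4}
  \le1+t+\frac{t^2}2.
$$
Taking $t=Y_{ij}/\sqrt n$ yields
$$
  \EE\exp\Bigl(\frac{Y_{ij}}{\sqrt n}-\frac{L_i^2}{2n}\Bigr)
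  \le1+\frac{\sigma^2}{2n}\le e^{\sigma^2/(2n)}.
$$
Set $Q=\frac1{2n}\sum_iL_i^2$.  By Jensen's inequality and
independence,
$$
  \exp\EE\bigl(\max_jZ_j-Q\bigr)\le\sum_j\EE\,e^{Z_j-Q}
  \le Je^{\sigma^2/2}.
$$
Take logarithms and add $\EE Q=\sigma^2/2$.
\end{proof}

The \emph{modulus of continuity} of $h\in\cC(S,\RR)$ is
$$
  w(h,r)=\sup\{h(U)-h(V)\mid U,V\in S\text{ and }\angle(U,V)\le r\}.
$$
For fixed $r$ it is a nonnegative continuous function of~$h$.

\begin{prop}\label{p:modulus}
In the setting of Theorem~\ref{t:clt}, for each $\alpha\in(0,1)$ there
is a constant $C_\alpha$ such that
$\EE\,w(G_n,r)\le C_\alpha r^\alpha$ for all $n\ge1$ and $0<r\le1$.
\end{prop}

\begin{proof}
Fix $n$ and set $A=\sup_{0<r\le1}r^{-\alpha}\,\EE\,w(G_n,r)$.  By
\eqref{eq:lipschitz}, $A\le\sigma\sqrt n<\infty$.

Define $\theta\in(0,1)$ by $\theta^\alpha=\frac14$.  Given
$r\in(0,1]$, choose a set $D\subseteq S$ of at most $N(S,\theta r)$
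points such that every direction is within $\theta r$ of~$D$.  Moving
$U$ and $V$ to nearest points $U'$ and $V'$ of $D$ shows that
$$
  w(G_n,r)\le2\,w(G_n,\theta r)
  +\max_{\substack{U',V'\in D\\\angle(U',V')\le3r}}
   \bigl(G_n(U')-G_n(V')\bigr).
$$
The maximum is over at most $|D|^2$ pairs, and by \eqref{eq:lipschitz}
Lemma~\ref{l:max} applies to the variables
$\bigl(g_i(U')-g_i(V')\bigr)/(3r)$.  Take expectations and divide by
$r^\alpha$:
$$
  r^{-\alpha}\,\EE\,w(G_n,r)
  \le\tfrac12A+3r^{1-\alpha}\bigl(2\log N(S,\theta r)+\sigma^2\bigr).
$$
By Theorem~\ref{t:covering}, with $\beta=1-\alpha$ in
Definition~\ref{d:small}, the last term is at most a constant $C$
independent of $r$ and~$n$.  Thus $A\le\frac12A+C$, so $A\le2C$.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
Fix $\gamma\in(0,1)$ and a finite set $D\subseteq S$ within angle $1$
of every direction.  For $h\in\cC(S,\RR)$ put
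$$
  \Phi(h)=\sum_{V\in D}|h(V)|+\sum_{k\ge0}2^{k\gamma}\,w(h,2^{-k}).
$$
As a sum of nonnegative continuous functions, $\Phi$ is lower
semicontinuous.  Also
\begin{equation}\label{eq:Phi}
  \sup_S|h|\le\Phi(h)
  \quad\text{and}\quad
  w(h,2^{-k})\le2^{-k\gamma}\,\Phi(h).
\end{equation}
Each set $\{\Phi\le t\}$ is therefore closed, bounded, and
equicontinuous, hence compact by the Arzel\`a--Ascoli theorem.  Since
$\EE\,G_n(V)^2\le\sigma^2$, Proposition~\ref{p:modulus} with any
$\alpha\in(\gamma,1)$ gives $b=\sup_n\EE\,\Phi(G_n)<\infty$.  By
Markov's inequality,
\begin{equation}\label{eq:tight}
  \bP\bigl(\Phi(G_n)\le t\bigr)\ge1-b/t
  \quad\text{for all }n\ge1\text{ and }t>0.
\end{equation}
So the laws of the $G_n$ are tight.  By Prokhorov's theorem
\cite[Theorem~5.1]{Bil}, every subsequence has a further subsequence
converging in distribution in $\cC(S,\RR)$.  The CLT in $\RR^k$,
applied to the vectors $\bigl(g_i(V_1),\dots,g_i(V_k)\bigr)$, shows
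that every such limit has the finite-dimensional distributions of~$G$.
Hence $G$ has a realization in $\cC(S,\RR)$, all subsequential limits
have its law, and the whole sequence converges to it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:holder}]
Since $\{\Phi\le t\}$ is closed, \eqref{eq:tight} passes to $G$ by the
portmanteau theorem \cite[Theorem~2.1]{Bil}.  Thus $\Phi(G)<\infty$
almost surely, and then $G$ is $\gamma$-H\"older by \eqref{eq:Phi}.
Let $\gamma$ increase to $1$ along a sequence.  The second claim is
Skorokhod's theorem \cite[Theorem~6.7]{Bil}: weakly convergent laws on
a separable metric space are the laws of an almost surely convergent
sequence.
\end{proof}

\end{document}
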